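\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Relaxed Proximal Point Algorithm for Convex--Concave Saddle Point Problems: Acceleration without Momentum or Anchoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the \emph{relaxed proximal point algorithm} (RPPA), with exact proximal steps and a fixed proximal parameter, for convex--concave saddle point problems that have a solution. The problems may be nonsmooth and their domains may be unbounded. Performance is measured by the residual of the last iterate divided by the initial distance to a solution. The proximal point algorithm has rate $\Theta(N^{-1/2})$ in this measure, and no schedule of scalar relaxation parameters improves the order. We show that relaxation does accelerate the method once the primal and dual variables have separate parameters. Let $p=\log_2(1+\sqrt2)$. (i) For every prescribed number of iterations $N$, we construct a nonnegative, problem-independent schedule with rate $O(N^{-p/2})\approx O(N^{-0.6358})$. (ii) No predetermined nonnegative schedules have a dimension-free rate $O(N^{-p/2-\varepsilon})$ with $\varepsilon>0$. Thus the silver exponent $p$ is the optimal exponent of the squared residual for such schedules. (iii) Under an error bound with constant $\kappa$, repeating the schedule lowers the iteration complexity from order $\kappa^2\log(1/\varepsilon)$ to $O(\kappa^{1.573}\log(1/\varepsilon))$. The acceleration is specific to saddle point problems, since the same algorithm cannot beat $N^{-1/2}$ on general monotone inclusions.
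\end{abstract}

\noindent\textbf{Mathematics Subject Classification}: 90C25, 90C47, 65K05, 90C60

\section{Introduction}

This paper concerns the saddle point problem
\begin{equation}\tag{$\mathcal S$}\label{prob}
\min_{x\in X}\ \max_{y\in Y}\ L(x,y),
\end{equation}
where $X\subseteq\R^{d_1}$ and $Y\subseteq\R^{d_2}$ are nonempty convex sets, and $L:X\times Y\to\R$ is convex in $x$ and concave in $y$. Fix $\lambda>0$. Two assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] The set $\mathcal U^\star$ of saddle points is nonempty. We write $u^\star=(x^\star,y^\star)$ for any of its elements.
\item[(A2)] For every $u=(x,y)\in\R^{d_1}\times\R^{d_2}$, the function
\[
(\xi,\eta)\mapsto L(\xi,\eta)+\frac1{2\lambda}\|\xi-x\|^2-\frac1{2\lambda}\|\eta-y\|^2
\]
has a saddle point on $X\times Y$. This point is unique and is denoted by $\Prox_{\lambda L}(u)$.
\end{enumerate}
Assumption (A2) says only that the proximal step is defined. It holds, for instance, when $L(x,y)=f_1(x)+\Psi(x,y)-f_2(y)$, where $f_1,f_2$ are proper, closed and convex with domains $X,Y$, and $\Psi$ is finite and convex--concave on the whole space \cite{Roc70}.

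The \emph{residual} at $u$ is $G(u):=(u-\Prox_{\lambda L}(u))/\lambda$. If $(\xi,\eta)=\Prox_{\lambda L}(u)$ and $(g,q)=G(u)$, then
\begin{equation}\label{eq:opt}
L(w,\eta)\ge L(\xi,\eta)+\ip{g}{w-\xi}\quad\forall w\in X,\qquad
L(\xi,v)\le L(\xi,\eta)-\ip{q}{v-\eta}\quad\forall v\in Y.
\end{equation}
Hence $\|G(u)\|$ bounds the violation of the optimality conditions at $(\xi,\eta)$. The \emph{proximal point algorithm} (PPA) is the iteration $u^{k+1}=\Prox_{\lambda L}(u^k)$. When $L$ is the Lagrangian of a convex program, PPA is the proximal method of multipliers \cite{Roc76} and $G$ is a KKT residual. Algorithm~\ref{alg} adds a relaxation step with one parameter for each block of variables. The usual \emph{relaxed proximal point algorithm} (RPPA) is the case $\ba=\bb$, and we keep this name for the general case.

\begin{algorithm}[ht]
\caption{RPPA with primal and dual relaxation}\label{alg}
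\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$u^0=(x^0,y^0)$, $\lambda>0$, $N\in\mathbb N_+$, schedule $(\ba,\bb)\in\R^N\times\R^N$}
\For{$k=0,1,\ldots,N-1$}{
$(\xi^k,\eta^k)=\Prox_{\lambda L}(x^k,y^k)$\\
$x^{k+1}=x^k+\alpha_k(\xi^k-x^k),\qquad y^{k+1}=y^k+\beta_k(\eta^k-y^k)$
}
\Output{$\Prox_{\lambda L}(u^N)$, where $u^N=(x^N,y^N)$}
\end{algorithm}

We evaluate a schedule by its worst-case residual
\[
\mathcal R(\ba,\bb):=\sup\frac{\lambda\|G(u^N)\|}{\|u^0-u^\star\|},
\]
where the supremum is over all dimensions, all instances of \eqref{prob}, and all $u^\star\in\mathcal U^\star$ and $u^0\ne u^\star$. By scaling, $\mathcal R$ does not depend on $\lambda$.

For PPA, $\mathcal R=\Theta(N^{-1/2})$ \cite{BL78,GY20,GPDO20}. The rate $O(1/N)$ is available if one changes the iteration by adding momentum or an anchoring term \cite{Kim21,Lie21}. For convex \emph{minimization}, Wang, Ma, Yang and Zhou \cite{WMYZ} showed that relaxation by itself improves the order. With the silver schedule, the residual drops from $O(1/N)$ to $O(N^{-p})$, where
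\[
\rho:=1+\sqrt2,\qquad p:=\log_2\rho\approx1.2716.
\]
Relaxation is, however, widely used in primal-dual methods, whose underlying operator is not a subdifferential. There the outlook seems poor: on $L(x,y)=\sigma xy$, the best scalar relaxation parameter is $1$ at every iteration.

We prove that relaxation nevertheless accelerates PPA on the whole class \eqref{prob}, and we determine the best exponent for nonnegative schedules:
\begin{equation}\label{eq:main}
\inf_{\ba,\bb\in\R^N_+}\mathcal R(\ba,\bb)^2=N^{-p+o(1)}.
\end{equation}
Table~\ref{tab} lists the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Admissible schedules & Upper bound & Lower bound\\
\midrule
$\ba=\bb\in\R^N$ & $O(N^{-1/2})$ (PPA) \cite{BL78} & $(e(N+1))^{-1/2}$ [Lem.~\ref{lem:bilinear}]\\
$\ba,\bb\in[0,2]^N$ & $O(N^{-1/2})$ (PPA) \cite{BL78} & $(2e(N+1))^{-1/2}$ [Lem.~\ref{lem:bilinear}]\\
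$\ba,\bb\in\R_+^N$ & $O(N^{-p/2})$ [\textbf{Thm.~\ref{thm:upper}}] & $\Omega(N^{-p/2-\varepsilon})$ for every $\varepsilon>0$ [\textbf{Thm.~\ref{thm:lower}}]\\
\bottomrule
\end{tabular}
\caption{Bounds on the best value of $\mathcal R(\ba,\bb)$ in three classes of schedules. Here $p/2\approx0.6358$.}\label{tab}
\end{table}

\subsection{Connection with RPPA for minimization}

This subsection is motivation only and is not used in the proofs. While $\beta_k=0$, the variable $y$ is frozen. Algorithm~\ref{alg} then minimizes a convex function of $x$, which for a convex program is the augmented Lagrangian. In $2^m$ such iterations, the silver schedule moves $x$ with total stepsize $\rho^m$. On a bilinear problem this extra length also shrinks areas in the $(x,y)$-plane, which is needed to damp the rotation of the iterates. The difficulty is that long primal steps shear the plane as well, and the shear can cost more than the damping gains.

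Our schedule controls the shear by changing the ratio of dual to primal stepsizes gradually. In the first half of the run, the ratio decays like $t^{-4}$, where $t$ is the accumulated primal stepsize plus an offset. In the second half, the same steps are taken in reverse order. The fourth power comes from a classical symmetry: the substitution $t\mapsto1/t$, $x\mapsto x/t$ turns $\ddot x=-\sigma^2t^{-4}x$ into a harmonic oscillator, for all $\sigma$ at once. The core of the proof is a pair of discrete Lyapunov inequalities, modeled on the conserved quantities of this oscillator, that hold for every convex--concave $L$.

\subsection{Prior work on stepsize design}

For smooth convex minimization, Altschuler and Parrilo \cite{AP25} obtained the rate $O(N^{-p})$ for gradient descent with the silver schedule. Their analysis was refined in \cite{GSW25} and developed into composition rules in \cite{GSW26,ZJ26}. The paper \cite{WMYZ} proved the tight silver bounds and transferred them to RPPA. A sequence of lower bounds began with Ma and Chen \cite{MC26}. Ye and Liu \cite{YL26} showed that the exponent $p$ is optimal for nonnegative schedules, and Jeong and Hong \cite{JH26} obtained the sharp order for real schedules.

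For saddle point problems, Shugart and Altschuler \cite{SA25a} introduced gradient descent-ascent with stepsizes that differ between the two variables and are sometimes negative. These attain a residual $O(1/N)$ on bilinear and quadratic problems. In \cite{SA25b} they used this asymmetry to separate quadratic min-max problems from the corresponding variational inequalities. Our use of separate primal and dual parameters follows their idea. Wu, Zheng, Cai and Luo \cite{WZCL26} accelerated the extragradient method by power-law stepsizes on unconstrained biaffine problems. They asked whether acceleration by stepsizes alone extends to convex--concave problems or to monotone variational inequalities.

For Algorithm~\ref{alg}, we answer the first question positively and the second negatively. We do not treat the extragradient method itself. We know of no earlier result in which stepsizes alone beat $N^{-1/2}$ on convex--concave problems without further assumptions on the coupling or the domains.

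\subsection{Contributions}

\begin{enumerate}[leftmargin=*]
\item For each $N$ we construct an explicit nonnegative schedule with $\mathcal R(\ba,\bb)\le1400\,(N+1)^{-p/2}$ (Theorem~\ref{thm:upper}). It depends on $N$ only. The proof is self-contained, and the constant is not optimized.
\item Under a local error bound with constant $\kappa$, and from a starting point in the corresponding neighborhood, repeating the schedule reduces the distance to $\mathcal U^\star$ by a factor $\varepsilon$ in $O(\kappa^{2/p}\log(1/\varepsilon))$ iterations (Corollary~\ref{cor:eb}). The period depends on $\kappa$. Scalar relaxation needs order $\kappa^2\log(1/\varepsilon)$ iterations in the worst case.
\item Every nonnegative schedule satisfies $\mathcal R(\ba,\bb)\ge c_\varepsilon(N+1)^{-p/2-\varepsilon}$ for every $\varepsilon>0$ (Theorem~\ref{thm:lower}). The proof uses one construction from \cite{YL26}, stated as Lemma~\ref{lem:YL}.
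\item A nonnegative schedule can accelerate only if, on some instances, its last iterate is much farther from the solution than its first (Lemma~\ref{lem:bilinear}). In particular, no accelerating nonnegative schedule is Fej\'er monotone.
\end{enumerate}

\subsection{Notation and organization}

Norms are Euclidean for vectors and spectral for matrices, and $\R_+=[0,\infty)$. A function is $1$-smooth if its gradient is $1$-Lipschitz. The silver schedules are given by $\pi^{(0)}:=[\,]$ and
\[
\pi^{(m+1)}:=[\pi^{(m)},\,1+\rho^{m-1},\,\pi^{(m)}],\qquad m\ge0,
\]
so $\pi^{(m)}$ has $2^m-1$ entries and $\pi^{(1)}=[\sqrt2]$. In all proofs we scale $L$, translate the variables and add a constant, so that
\begin{equation}\label{eq:norm}
\lambda=1,\qquad u^\star=0,\qquad L(0,v)\le0\le L(w,0)\quad\forall w\in X,\ v\in Y.
\end{equation}

Section~\ref{sec:pre} collects the basic inequalities and the lower bounds that come from bilinear problems. Section~\ref{sec:upper} defines the schedule and proves its rate. Section~\ref{sec:lower} shows that the exponent is optimal among nonnegative schedules, and Section~\ref{sec:conc} concludes.

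\section{Preliminaries}\label{sec:pre}

Define the partial envelope
\[
F(w,y):=\sup_{v\in Y}\Big\{L(w,v)-\frac12\|v-y\|^2\Big\},\qquad w\in X,\ y\in\R^{d_2}.
\]
It is convex in $w$. It is finite because the concave function $L(w,\cdot)$ has an affine majorant.

\begin{lemma}\label{lem:F}
Assume \eqref{eq:norm}. Let $(\xi,\eta)=\Prox_L(x,y)$, $(g,q)=G(x,y)$ and $\hat F=F(\xi,y)$. Then the following hold.
\begin{enumerate}
\item[(i)] $F(w,y)\ge\hat F+\ip{g}{w-\xi}$ for all $w\in X$.
\item[(ii)] For all $\theta\in[0,1]$ and $y'\in\R^{d_2}$,
\[
F(\theta\xi,y')\le\theta\big(\hat F+\ip{q}{y-y'}\big)-\tfrac12\theta(1-\theta)\|q\|^2.
\]
In particular, $F(0,y')\le0$.
\item[(iii)] $\frac12\|q\|^2-\ip{q}{y}\le\hat F\le\ip{g}{\xi}$.
\item[(iv)] If primes denote the same quantities at another point $(x',y')$, then
\[
\hat F'-\hat F\ge\ip{g}{\xi'-\xi}+\ip{q'}{y-y'}+\tfrac12\|q'-q\|^2.
\]
\end{enumerate}
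\end{lemma}

\begin{proof}
The supremum defining $\hat F$ is attained at $\eta=y-q$, so $\hat F=L(\xi,\eta)-\frac12\|q\|^2$. Thus \eqref{eq:opt} becomes
\begin{align}
L(w,\eta)&\ge\hat F+\tfrac12\|q\|^2+\ip{g}{w-\xi}\qquad\forall w\in X,\label{eq:low}\\
L(\xi,v)&\le\hat F-\tfrac12\|q\|^2+\ip{q}{y-v}\qquad\forall v\in Y.\label{eq:up}
\end{align}
Item (i) follows from \eqref{eq:low} and $F(w,y)\ge L(w,\eta)-\frac12\|q\|^2$.

For (ii), convexity and \eqref{eq:norm} give $L(\theta\xi,v)\le\theta L(\xi,v)$. Now apply \eqref{eq:up} and
\[
\theta\ip{q}{y'-v}-\tfrac12\|v-y'\|^2\le\tfrac12\theta^2\|q\|^2.
\]
The left inequality in (iii) follows from \eqref{eq:up} at $v=0$ and $L(\xi,0)\ge0$. The right one follows from (i) at $w=0$ and $F(0,y)\le0$.

For (iv), bound $L(\xi',\eta)$ below by \eqref{eq:low} and above by the primed version of \eqref{eq:up}:
\[
\hat F+\tfrac12\|q\|^2+\ip{g}{\xi'-\xi}\le\hat F'-\tfrac12\|q'\|^2+\ip{q'}{y'-y+q}.\qedhere
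\]
\end{proof}

The next lemma says that $2^m$ proximal steps joined by silver relaxations satisfy the basic inequality of a single proximal step with parameter $\rho^m$. It follows from \cite[Lemma 5.3]{WMYZ}, which is adapted from \cite[Lemma 1]{GSW25}. For completeness we give a short induction in the spirit of \cite{GSW26,ZJ26}.

\begin{lemma}[Silver block inequality]\label{lem:silver}
Let $f:X\to\R$ be convex, $m\ge0$, $n=2^m-1$ and $S=\rho^m$. Suppose that $z^i\in X$ and $g^i=x^i-z^i\in\partial f(z^i)$ for $0\le i\le n$, and that $x^{i+1}=x^i-\pi^{(m)}_ig^i$ for $0\le i<n$. Then
\begin{equation}\label{eq:block}
2S\big(f(z^n)-f(w)\big)+S^2\|g^n\|^2+\|z^n-w\|^2\le\|x^0-w\|^2\qquad\forall w\in X.
\end{equation}
\end{lemma}

\begin{proof}
For $m=0$ this is the subgradient inequality at $z^0$. Assume it for $m$, and consider a run of $\pi^{(m+1)}$. Let $z,z'$ be the last proximal points of its two halves. Put $\varphi=Sf$, and let $g,g'$ be $S$ times the corresponding subgradients. With $r=1/\rho=\rho-2$, the second half starts at $z-rg$. The induction hypothesis and the subgradient inequality at $z$ give
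\begin{align}
2(\varphi(z)-\varphi(w))+\|g\|^2+\|z-w\|^2&\le\|x^0-w\|^2,\nonumber\\
2r(\varphi(z)-\varphi(w))-r^2\|g\|^2+\|z-rg-w\|^2&\le\|z-w\|^2,\nonumber\\
2(\varphi(z')-\varphi(w))+\|g'\|^2+\|z'-w\|^2&\le\|z-rg-w\|^2.\label{eq:second}
\end{align}
Let $\Delta=\varphi(z)-\varphi(z')$. Since $1-r^2=2r$, the sum of these inequalities is
\begin{equation}\label{eq:sum3}
2\rho(\varphi(z')-\varphi(w))+\big[2(1+r)\Delta+2r\|g\|^2\big]+\|g'\|^2+\|z'-w\|^2\le\|x^0-w\|^2.
\end{equation}
Next, average \eqref{eq:second} over $w=z$ and $w=z'$, and use $\ip{g}{z-z'}\ge\Delta$. This yields
\[
\|g'\|^2\le\Delta-r\ip{g}{z-z'}+r^2\|g\|^2\le(1-r)\Delta+r^2\|g\|^2.
\]
Because $\rho(1-r)=1+r$, the bracket in \eqref{eq:sum3} is at least $2\rho\|g'\|^2$. The identity $2\rho+1=\rho^2$ completes the induction.
\end{proof}

We close this section with the restrictions imposed by bilinear problems. Rotations are the standard hard instances for PPA; see \cite{GY20,GPDO20}.

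\begin{lemma}[Bilinear lower bounds]\label{lem:bilinear}
Let $\gamma_k:=\alpha_k+\beta_k-\alpha_k\beta_k$. Every schedule satisfies
\begin{equation}\label{eq:det}
\mathcal R(\ba,\bb)^2\ge s\prod_{k=0}^{N-1}|1-\gamma_ks|\qquad\forall s\in[0,1).
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] If $\ba=\bb$, then $\mathcal R(\ba,\bb)^2\ge1/(e(N+1))$.
\item[(ii)] If $\ba,\bb\in[0,2]^N$, then $\mathcal R(\ba,\bb)^2\ge1/(2e(N+1))$.
\item[(iii)] Let $\ba,\bb\in\R_+^N$, and let $\Gamma$ be the supremum of $\|u^N\|/\|u^0\|$ over $u^0\neq0$ and the problems $L=\sigma xy$ on $\R\times\R$ with $\sigma\neq0$. Then $\mathcal R(\ba,\bb)^2\ge1/(16N\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $L=\sigma xy$ with $\sigma=\tan\theta$, and put $s=\sin^2\theta$. Then $G(u)=A(\theta)u$ and $u^N=M(\theta)u^0$, where
\[
A(\theta)=\sin\theta\begin{pmatrix}\sin\theta&\cos\theta\\-\cos\theta&\sin\theta\end{pmatrix}
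\]
and $M(\theta)$ is the ordered product of the matrices $I-\mathrm{diag}(\alpha_k,\beta_k)A(\theta)$. The $k$-th factor has determinant $1-\gamma_ks$. Since $\|G(u)\|^2=s\|u\|^2$ and $\|M\|^2\ge|\det M|$, we obtain \eqref{eq:det}.

We have $\gamma_k=1-(1-\alpha_k)(1-\beta_k)$, which is at most $1$ in (i) and at most $2$ in (ii). Choose $s=1/(N+1)$ and $s=1/(2N+2)$, respectively.

For (iii), the entries of $M$ are $\pi$-periodic trigonometric polynomials of degree at most $2N$. By continuity, $\|M(\theta)\|\le\Gamma$ for all $\theta$, and $M(0)=I$ gives $\Gamma\ge1$. The off-diagonal entries of $M'(0)$ are $-\sum_k\alpha_k$ and $\sum_k\beta_k$. Bernstein's inequality \cite{BE95} bounds the derivative of a trigonometric polynomial by its degree times its maximum modulus. Hence $\sum_k(\alpha_k+\beta_k)\le4N\Gamma$. As $\gamma_k\le\alpha_k+\beta_k$, the product in \eqref{eq:det} is at least $1/2$ at $s=1/(8N\Gamma)$.
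\end{proof}

\begin{remark}[Monotone inclusions]
Algorithm~\ref{alg} also makes sense for the resolvent of any maximal monotone operator on $\R^{d_1}\times\R^{d_2}$. In that class, the rotation above can be placed inside the $x$-block, where both of its coordinates are relaxed by $\alpha_k$. The bound in (i) then applies to every real schedule $(\ba,\bb)$. So monotonicity alone cannot give the acceleration proved next.
\end{remark}

\section{Accelerating RPPA via the mirrored silver schedule}\label{sec:upper}

\subsection{The schedule}

For an integer $m\ge0$ and $b\geq0$, the \emph{round} $\mathsf R(m,b)$ consists of $2^m$ iterations of Algorithm~\ref{alg} with
\[
\ba=[\pi^{(m)},1],\qquad\bb=[0,\ldots,0,b].
\]
It runs the silver schedule in $x$ with $y$ frozen. It then moves $x$ to the last proximal point and takes one dual step of size $b$.

\begin{definition}[Mirrored silver schedule]\label{def:sched}
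Let $T\ge8$. Put $t_0=T$ and, for $k\ge1$,
\[
m_k=\Big\lfloor4\log_\rho\frac{t_{k-1}}T\Big\rfloor,\qquad S_k=\rho^{m_k},\qquad t_k=t_{k-1}+S_k,\qquad b_k=\frac{T^4S_k}{4t_{k-1}^2t_k^2}.
\]
Let $K\ge1$ be the first index with $t_K>T^{4/3}/2$. The schedule consists of the $2K$ rounds
\[
\underbrace{\mathsf R(m_1,b_1),\ \ldots,\ \mathsf R(m_K,b_K)}_{\text{first half}},\qquad
\underbrace{\mathsf R(m_K,b_{K-1}),\ \ldots,\ \mathsf R(m_1,b_0)}_{\text{second half}}.
\]
Since $m_1=0$, the last round has a single proximal step. It serves as the output step of Algorithm~\ref{alg}, so $b_0$ is not used. The length of the schedule is $N_T:=2\sum_{k=1}^K2^{m_k}-1$.
\end{definition}

\begin{lemma}\label{lem:par}
Let $\delta_k:=S_k/t_{k-1}$. The sequence $S_k$ is nondecreasing, and for $1\le k\le K$ we have $b_k\le\frac14$ and $\delta_k\le\frac18$. Moreover,
\[
t_K\le\frac9{16}T^{4/3},\qquad\delta_K\ge\frac1{28},\qquad\sum_{k=1}^K\delta_k^2\le\frac1{16},\qquad\sum_{k=1}^K\frac{S_k}{t_{k-1}^2}\le\frac9{8T},\qquad N_T+1\le19\,T^{4/(3p)}.
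\]
\end{lemma}

\begin{proof}
By definition, $S_k$ is nondecreasing and
\begin{equation}\label{eq:S}
\rho^{-1}(t_{k-1}/T)^4<S_k\le(t_{k-1}/T)^4.
\end{equation}
This gives $b_k\le\frac14$ and $\delta_k\le t_{k-1}^3/T^4\le\frac18$. Hence $t_k\le\frac98t_{k-1}$, so $t_K\le\frac9{16}T^{4/3}$ and $t_{K-1}\ge\frac49T^{4/3}$. The latter yields $\delta_K\ge(4/9)^3/\rho>\frac1{28}$. Next,
\[
\sum_{k=1}^K\delta_k^2\le\frac1{T^4}\sum_{k=1}^KS_kt_{k-1}^2\le\frac{t_K^3}{3T^4}\le\frac1{16},\qquad
\sum_{k=1}^K\frac{S_k}{t_{k-1}^2}\le\frac98\sum_{k=1}^K\Big(\frac1{t_{k-1}}-\frac1{t_k}\Big)\le\frac9{8T}.
\]
Finally, let $\vartheta=1-1/p=0.2135\ldots$, and note that $4\vartheta<1$. We have $2^{m_k}=S_k^{1-\vartheta}$. Also $S_k\ge\frac14(t_k/T)^4$, by \eqref{eq:S} and $(8/9)^4/\rho>\frac14$. Therefore
\[
\sum_{k=1}^K2^{m_k}\le4^\vartheta\sum_{k=1}^KS_k\Big(\frac T{t_k}\Big)^{4\vartheta}
\le4^\vartheta\int_0^{T^{4/3}}\Big(\frac Tt\Big)^{4\vartheta}dt
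=\frac{4^\vartheta}{1-4\vartheta}\,T^{4/(3p)}\le9.5\,T^{4/(3p)}.\qedhere
\]
\end{proof}

From now on, subscripts on vectors count rounds. Round $k$ starts at $(x_{k-1},y_k)$, so $u^0=(x_0,y_1)$. The last proximal point of round $k$ has primal component $x_k$, and we denote the corresponding residual by $(g_k,q_k)$. If the round is $\mathsf R(m,b)$, then $y_{k+1}=y_k-bq_k$. Put
\[
F_k:=F(x_k,y_k),\qquad D:=\|u^0\|.
\]
Lemma~\ref{lem:F} applies with $(\xi,y,g,q,\hat F)=(x_k,y_k,g_k,q_k,F_k)$. By Lemma~\ref{lem:F}(i), the iterations within round $k$ also satisfy the hypotheses of Lemma~\ref{lem:silver} for $f=F(\cdot,y_k)$. With $S=\rho^m$, this gives
\begin{equation}\label{eq:round}
2S\big(F_k-F(w,y_k)\big)+S^2\|g_k\|^2+\|x_k-w\|^2\le\|x_{k-1}-w\|^2\qquad\forall w\in X.
\end{equation}

\subsection{Analysis of the first half}

The distance to the solution may grow during the first half. We control instead the scaled primal iterate $x_k/t_k$ and the deviation of $y_k$ from a weighted average of its past.

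\begin{lemma}\label{lem:first}
Let $B_k:=\|x_0\|^2-\sum_{j=1}^k(2S_jF_j+S_j^2\|g_j\|^2)$. Then $B_k\ge\|x_k\|^2$ for $0\le k\le K$, and
\begin{equation}\label{eq:mid}
\frac{B_K}{t_K^2}+\delta_K^2\Big(\|g_K\|^2+\frac{\|q_K\|^2}{4S_K}\Big)\le\frac{16D^2}{T^2}.
\end{equation}
\end{lemma}

\begin{proof}
Summing \eqref{eq:round} over the first $k$ rounds gives
\begin{equation}\label{eq:regret}
\|x_0\|^2-B_k+\|x_k-w\|^2-\|x_0-w\|^2\le2\sum_{j=1}^kS_jF(w,y_j)\qquad\forall w\in X.
\end{equation}
At $w=0$ the right-hand side is nonpositive, so $B_k\ge\|x_k\|^2$.

For $k\ge1$, we now take the midpoint $w=x_k/2\in X$. The left-hand side of \eqref{eq:regret} becomes $\ip{x_0}{x_k}-B_k$. By Lemma~\ref{lem:F}(ii) with $\theta=\frac12$, and by Lemma~\ref{lem:F}(iii),
\[
2F(x_k/2,y_j)\le F_k+\ip{q_k}{y_k-y_j}-\tfrac14\|q_k\|^2,\qquad
0\le F_k+\ip{q_k}{y_k}-\tfrac14\|q_k\|^2.
\]
Insert the first inequality into \eqref{eq:regret} and add $T$ times the second. Since $t_k=T+\sum_{j\le k}S_j$, we obtain
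\begin{equation}\label{eq:key}
-\ip{q_k}{v_k}\le t_k\Big(F_k-\frac14\|q_k\|^2\Big)+B_k+D\sqrt{B_k},
\qquad\text{where }v_k:=t_{k-1}y_k-\sum_{j=1}^{k-1}S_jy_j.
\end{equation}
The vectors $v_1,\ldots,v_{K+1}$ satisfy $v_1=Ty_1$ and $v_{k+1}=v_k-t_kb_kq_k$. Expand the square, and use \eqref{eq:key}, $b_k\le\frac14$ and $4t_k^2b_k/T^4=S_k/t_{k-1}^2$. The result is
\begin{equation}\label{eq:vstep}
\frac4{T^4}\big(\|v_{k+1}\|^2-\|v_k\|^2\big)\le\frac1{t_{k-1}^2}\Big[2S_kF_k-\frac{S_k}4\|q_k\|^2+\frac{2S_k}{t_k}\big(B_k+D\sqrt{B_k}\big)\Big].
\end{equation}
Define the nonnegative quantities
\[
W_k:=\frac4{T^4}\|v_{k+1}\|^2+\frac{B_k}{t_k^2},\qquad E_k:=\delta_k^2\Big(\|g_k\|^2+\frac{\|q_k\|^2}{4S_k}\Big).
\]
Substitute into \eqref{eq:vstep} the two identities
\[
2S_kF_k=B_{k-1}-B_k-S_k^2\|g_k\|^2,\qquad\frac{1-2S_k/t_k}{t_{k-1}^2}=\frac{1-\delta_k^2}{t_k^2}.
\]
This gives the first Lyapunov inequality:
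\begin{equation}\label{eq:W}
W_k+E_k\le W_{k-1}+\delta_k^2\,\frac{B_k}{t_k^2}+\frac{2DS_k}{t_{k-1}^2}\,\frac{\sqrt{B_k}}{t_k},\qquad1\le k\le K.
\end{equation}
Let $W^*=\max_{1\le k\le K}(W_k+E_k)$. Then $B_k/t_k^2\le W^*$ for $1\le k\le K$, and $W_0\le4D^2/T^2$. Sum \eqref{eq:W} up to a maximizing index and apply Lemma~\ref{lem:par}:
\[
W^*\le\frac{4D^2}{T^2}+\frac{W^*}{16}+\frac{9D}{4T}\sqrt{W^*}.
\]
If $\sqrt{W^*}>4D/T$, the right-hand side is at most $(\frac14+\frac1{16}+\frac9{16})W^*<W^*$, which is impossible. Hence $W^*\le16D^2/T^2$, and \eqref{eq:mid} follows.
\end{proof}

\subsection{Analysis of the second half}

Since $S_K$ has order $T^{4/3}$, inequality \eqref{eq:mid} gives $\|g_K\|=O(D/T)$ but only $\|q_K\|=O(D/T^{1/3})$. The second half brings both components to the geometric mean of these two bounds.

\begin{lemma}\label{lem:step}
Let $(x,y,g,q,\hat F)$ and $(x',y',g',q',\hat F')$ be the values of $(x_k,y_k,g_k,q_k,F_k)$ in two consecutive rounds. Suppose that the later round has $2^m$ proximal steps, and put $S=\rho^m$. Let $s'>0$ and $s=s'+S$. If $y'=y-bq$ with $b=T^4S/(4s^2s'^2)\le1$, then
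\begin{equation}\label{eq:step}
\|x'\|^2-2s'\hat F'+(ss'+S^2)\|g'\|^2+\frac{T^4}{4s'^2}\|q'\|^2
\le\|x\|^2-2s\hat F+\frac{s^3}{s'}\|g\|^2+\frac{T^4}{4s^2}\|q\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $d=x'-x$. We use three inequalities:
\begin{align}
2S\hat F'+S^2\|g'\|^2+\|x'\|^2-\|x\|^2&\le0,\label{eq:a}\\
2S\big(\hat F'-\hat F-b\|q\|^2\big)+S^2\|g'\|^2+\|d\|^2&\le0,\label{eq:b}\\
\hat F-\hat F'+\ip{g}{d}+\tfrac b2\big(\|q\|^2+\|q'\|^2\big)&\le0.\label{eq:c}
\end{align}
The first follows from \eqref{eq:round} at $w=0$. The second follows from \eqref{eq:round} at $w=x$, because $F(x,y')\le\hat F+b\|q\|^2$ by Lemma~\ref{lem:F}(ii) with $\theta=1$. The third follows from Lemma~\ref{lem:F}(iv), because $b\le1$ implies
\[
b\ip{q'}{q}+\tfrac12\|q'-q\|^2\ge\tfrac b2\big(\|q\|^2+\|q'\|^2\big).
\]
Adding \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} with weights $1$, $ss'/S^2$ and $2s^2/S$ gives
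\begin{align*}
&\|x'\|^2-2s'\hat F'+(ss'+S^2)\|g'\|^2+\frac{s^2b}S\|q'\|^2\\
&\qquad\le\|x\|^2-2s\hat F+\frac{s(2s'-s)b}S\|q\|^2-\frac{ss'}{S^2}\|d\|^2-\frac{2s^2}S\ip{g}{d}.
\end{align*}
By completing the square, the last two terms add up to at most $(s^3/s')\|g\|^2$. It remains to use $s(2s'-s)\le s'^2$ and the value of $b$.
\end{proof}

\begin{lemma}\label{lem:second}
Under \eqref{eq:norm}, the mirrored silver schedule satisfies $\|G(u^{N_T})\|\le205\,D\,T^{-2/3}$.
\end{lemma}

\begin{proof}
For $0\le j\le K$, let $(\bar x_j,\bar g_j,\bar q_j,\bar F_j)$ be the values of $(x_k,g_k,q_k,F_k)$ in round $k=2K-j$. Thus $j=K$ is the end of the first half, and $G(u^{N_T})=(\bar g_0,\bar q_0)$. The passage from $j$ to $j-1$ consists of a dual step $b_j$ followed by $2^{m_j}$ proximal steps. Lemma~\ref{lem:step} applies to it with $s=t_j$, $s'=t_{j-1}$ and $S=S_j$.

Set $t_{-1}=t_0$ and $S_0=\delta_0=0$, and define
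\[
V_j:=\|\bar x_j\|^2-2t_j\bar F_j+\frac{t_j^3}{t_{j-1}}\|\bar g_j\|^2+\frac{T^4}{4t_j^2}\|\bar q_j\|^2.
\]
Since $\bar F_j\le\ip{\bar g_j}{\bar x_j}$ by Lemma~\ref{lem:F}(iii),
\begin{equation}\label{eq:Vlow}
V_j\ge\|\bar x_j-t_j\bar g_j\|^2+\frac{T^4}{4t_j^2}\|\bar q_j\|^2.
\end{equation}
For $1\le j\le K$, the relations $t_{j-2}=t_{j-1}-S_{j-1}$ and $S_{j-1}\le S_j$ give
\[
\frac{t_{j-1}^3}{t_{j-2}}=t_{j-1}^2+t_{j-1}S_{j-1}+S_{j-1}^2+\frac{S_{j-1}^3}{t_{j-2}}
\le t_jt_{j-1}+S_j^2+\delta_{j-1}^3t_{j-1}^2.
\]
Hence \eqref{eq:step} yields the second Lyapunov inequality:
\begin{equation}\label{eq:V}
V_{j-1}\le V_j+\delta_{j-1}^3\,t_{j-1}^2\|\bar g_{j-1}\|^2,\qquad1\le j\le K.
\end{equation}

We next bound the starting value $V_K$. As $B_{K-1}\ge0$, we have $-2S_KF_K\le B_K+S_K^2\|g_K\|^2$. Also $\|x_K\|^2\le B_K$, and $T^4/t_K^4\le1/S_K$ by \eqref{eq:S}. Using $\frac1{28}\le\delta_K\le\frac18$, we get
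\[
\frac{V_K}{t_K^2}\le\Big(1+\frac{t_K}{S_K}\Big)\frac{B_K}{t_K^2}+\Big(\frac{S_K}{t_K}+\frac{t_K}{t_{K-1}}\Big)\|g_K\|^2+\frac{\|q_K\|^2}{4S_K}
\le30\,\frac{B_K}{t_K^2}+\frac54\Big(\|g_K\|^2+\frac{\|q_K\|^2}{4S_K}\Big).
\]
Since $\frac54\cdot28^2<1000$, inequality \eqref{eq:mid} shows that
\[
\max\{V_K,\|x_K\|^2\}\le\bar V:=16000\,t_K^2D^2/T^2.
\]

Let $V^*=\max\{\bar V,V_0,\ldots,V_K\}$. We claim that $\|\bar x_j\|^2\le V^*$ for all $j$. This holds for $j=K$. For $j<K$, if $\bar F_j\ge0$, then \eqref{eq:a} gives $\|\bar x_j\|\le\|\bar x_{j+1}\|$. If $\bar F_j<0$, then $\|\bar x_j\|^2\le V_j$ by the definition of $V_j$. The claim follows by downward induction.

Together with \eqref{eq:Vlow}, the claim gives $t_j\|\bar g_j\|\le2\sqrt{V^*}$ for all $j$. Sum \eqref{eq:V} and use $\sum_j\delta_j^3\le\frac18\cdot\frac1{16}$. This yields $V^*\le\bar V+V^*/32$, that is, $V^*\le\frac{32}{31}\bar V$.

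At $j=0$ we have $\|\bar g_0\|^2\le4V^*/T^2$, and \eqref{eq:Vlow} gives $\|\bar q_0\|^2\le4V^*/T^2$. Therefore
\[
\|G(u^{N_T})\|^2\le\frac{8V^*}{T^2}\le8\cdot\frac{32}{31}\cdot16000\cdot\Big(\frac9{16}\Big)^2\frac{D^2}{T^{4/3}}\le205^2\,\frac{D^2}{T^{4/3}}.\qedhere
\]
\end{proof}

\begin{remark}
The first three terms of $V_j$ are a discrete form of the familiar potential $\|x-x^\star\|^2+2t(f(x)-f(x^\star))+t^2\|\nabla f(x)\|^2$ for convex minimization (compare \cite{TB19}), evaluated at the negative time $t=-t_j$. The choice of $b_j$ allows the fourth term to absorb the effect of the dual steps.
\end{remark}

\subsection{Accelerated convergence rates}

\begin{theorem}[Acceleration by relaxation alone]\label{thm:upper}
For every $N\in\mathbb N_+$ there are $\ba\in[1,\infty)^N$ and $\bb\in[0,1]^N$, depending only on $N$, with the following property. For every problem \eqref{prob} satisfying {\rm(A1)} and {\rm(A2)}, every $u^0$ and every $u^\star\in\mathcal U^\star$, Algorithm~\ref{alg} satisfies
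\begin{equation}\label{eq:rate}
\|G(u^N)\|\le\frac{1400}{(N+1)^{p/2}}\,\frac{\|u^0-u^\star\|}{\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:opt} and \eqref{eq:norm}, $\ip{G(u)}{\Prox_L(u)}\ge0$. Hence
\begin{equation}\label{eq:firm}
\|\Prox_L(u)\|^2+\|G(u)\|^2\le\|u\|^2.
\end{equation}
Let $T=((N+1)/19)^{3p/4}$, so that $(N+1)^{p/2}=19^{p/2}T^{2/3}\le6.6\,T^{2/3}$.

If $T<8$, take $\alpha_k=\beta_k=1$ for all $k$. Then \eqref{eq:firm} gives $\|G(u^N)\|\le\|u^0\|$, which implies \eqref{eq:rate} because $(N+1)^{p/2}<27$.

If $T\ge8$, then $N_T\le N$ by Lemma~\ref{lem:par}. Take $N-N_T$ steps with $\alpha_k=\beta_k=1$, followed by the mirrored silver schedule. By \eqref{eq:firm}, the initial steps do not increase the distance to $u^\star$. Lemma~\ref{lem:second} and $205\cdot6.6<1400$ finish the proof.
\end{proof}

\begin{corollary}[Linear convergence under an error bound]\label{cor:eb}
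Assume {\rm(A1)} and {\rm(A2)}. Let $\kappa\ge1$ and $r\in(0,\infty]$ be such that
\begin{equation}\label{eq:eb}
\dist(u,\mathcal U^\star)\le\kappa\lambda\|G(u)\|\qquad\text{whenever }\lambda\|G(u)\|\le r,
\end{equation}
and let $\dist(u^0,\mathcal U^\star)\le2\kappa r$. Repeat the schedule of Theorem~\ref{thm:upper} with period $N=\lceil(2800\kappa)^{2/p}\rceil$. Then
\[
\dist(u^{jN},\mathcal U^\star)\le2^{-j}\,\dist(u^0,\mathcal U^\star)\qquad\forall j\ge0.
\]
\end{corollary}

\begin{proof}
Taking the infimum over $u^\star$ in \eqref{eq:rate} gives $\lambda\|G(u^N)\|\le\dist(u^0,\mathcal U^\star)/(2\kappa)\le r$. By \eqref{eq:eb}, one period at least halves the distance. The same argument applies to each later period.
\end{proof}

\begin{remark}
Condition \eqref{eq:eb} holds with some $\kappa$ and $r$ for the Lagrangians of solvable linear and convex quadratic programs, by Robinson's theorem on polyhedral multifunctions \cite{Rob81}. For comparison, take $\kappa\ge2$ and $s=\kappa^{-2}$ in the proof of Lemma~\ref{lem:bilinear}. That problem satisfies \eqref{eq:eb} with $r=\infty$, and any step with $\alpha_k=\beta_k$ multiplies $\|u\|^2$ by $1-\gamma_ks\ge1-\kappa^{-2}$. Scalar relaxation therefore needs $\Omega(\kappa^2)$ iterations to halve the distance, whereas Corollary~\ref{cor:eb} needs $O(\kappa^{2/p})$, with $2/p<1.573$.
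\end{remark}

\section{Optimality of the exponent for nonnegative schedules}\label{sec:lower}

The lower bound combines two families of instances. Minimization problems limit the number of large entries of $\ba$ and $\bb$. The bilinear bound \eqref{eq:det} then turns this count into a bound on the residual. Jeong and Hong \cite{JH26} use a similar two-stage plan for gradient descent, with quadratic functions in the second stage.

Fix $\nu\in(p,2)$ and put $c:=2^\nu(2^\nu-2)$. Then $c>1$, because $\rho(\rho-2)=1$. We use the following result of Ye and Liu, with their parameters set to $\varepsilon=\gamma=c-1$.

\begin{lemma}[{\cite[Lemma 3.2]{YL26}}]\label{lem:YL}
There is $a\ge2$, depending only on $c$, with the following property. Let $m\geq0$, let $h_1,\ldots,h_m\ge0$ have sum $s$, and let $h_{m+1}>2$. Then there are a convex $1$-smooth function $\phi:\R^2\to\R_+$ and a number $\omega>0$ such that:
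\begin{enumerate}
\item[(i)] $\phi(w,v)=0$ if $w\le0\le v$, and $\partial_v\phi(w,v)=0$ if $v\ge\omega$.
\item[(ii)] The gradient descent iterates $(w_j,v_j)$ for $\phi/2$, with starting point $(1,0)$ and stepsizes $h_1,\ldots,h_{m+1}$, satisfy
\[
w_j>0\ \text{ and }\ 0\le v_j<\omega\quad(0\le j\le m),\qquad v_{m+1}=\omega+\frac{h_{m+1}-2}{c(a+s)}.
\]
\end{enumerate}
\end{lemma}

Let $h=(h_1,\ldots,h_{n-1})$ be nonnegative, where $n\ge1$. A \emph{cut set} is a set $C=\{j_1<\cdots<j_r\}$, possibly empty, of indices with $h_{j_i}>2$. Removing these entries splits $h$ into $r+1$ possibly empty gaps, with sums $s_1,\ldots,s_{r+1}$. Define
\[
\cost(h,C):=\frac{\prod_{i=1}^{r+1}c(a+s_i)}{\prod_{i=1}^r(h_{j_i}-2)}.
\]
The next lemma is the chain construction of \cite[Section 3.1]{YL26}. We repeat the argument because we need the gradient norm, while \cite{YL26} states a bound on the function value.

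\begin{lemma}\label{lem:chain}
For every cut set $C$, there are a convex $1$-smooth function $\Phi$ minimized at $0$ and a starting point of norm $1$ such that gradient descent with stepsizes $h$ ends at a point where $\|\nabla\Phi\|\ge1/(2\,\cost(h,C))$.
\end{lemma}

\begin{proof}
For $i\le r$, let $\phi_i,\omega_i$ be given by Lemma~\ref{lem:YL} for gap $i$ followed by $h_{j_i}$. Set
\[
d_1=1,\qquad\ell_1=0,\qquad d_{i+1}=d_i\,\frac{h_{j_i}-2}{c(a+s_i)},\qquad\ell_{i+1}=d_i\omega_i,\qquad\delta=\frac{d_{r+1}}{1+s_{r+1}}.
\]
For $z\in\R^{r+1}$, define
\[
\Phi_i(z)=d_i^2\,\phi_i\Big(\frac{z_i-\ell_i}{d_i},\frac{z_{i+1}}{d_i}\Big)\quad(i\le r),\qquad\Phi_{r+1}(z)=H(z_{r+1}-\ell_{r+1}),
\]
where $H(0)=0$ and $H'(t)=\min\{\max\{t,0\},\delta\}$. Let $\Phi=\frac12\sum_i\Phi_i$. Terms whose indices have the same parity involve disjoint variables, so $\Phi$ is $1$-smooth. It is also convex and nonnegative, and $\Phi(0)=0$.

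Start at $(1,0,\ldots,0)$. Suppose that gap $i\le r$ begins with $z_i=\ell_i+d_i$ and all later coordinates zero. As long as $z_i>\ell_i$, the term $\Phi_{i-1}$, if present, does not act on $z_i$. As long as $z_{i+1}<\ell_{i+1}$ and the later coordinates vanish, the terms $\Phi_{i+1},\Phi_{i+2},\ldots$ are at their minimum and have zero gradient. By Lemma~\ref{lem:YL}(ii), these conditions persist until the cut step is taken, and $(z_i,z_{i+1})$ follows the rescaled trajectory of that lemma. So gap $i+1$ begins with $z_{i+1}=\ell_{i+1}+d_{i+1}$ and all later coordinates zero.

In the last gap, $z_{r+1}-\ell_{r+1}$ stays at least $d_{r+1}-s_{r+1}\delta/2\ge\delta$. Thus the last component of the final gradient is $\delta/2\ge1/(2\,\cost(h,C))$.
\end{proof}

Bounds of the following type are obtained in \cite{YL26} by a recursion credited there to Jung, Cho and Yun. We give a direct proof of the form that we need.

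\begin{lemma}\label{lem:cost}
Every $h\in\R_+^{n-1}$ has a cut set $C$ with $\cost(h,C)\le ca\,n^\nu$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:scalar}
(P+Q)^\nu-P^\nu-Q^\nu\ge c\,\frac{P^\nu Q^\nu}{(P+Q)^\nu}\qquad\forall P,Q>0.
\end{equation}
By homogeneity, let $P+Q=1$. The function
\[
\chi(P):=\frac{1-P^{\nu-1}}{1-P}=(\nu-1)\int_0^1(1-\theta+\theta P)^{\nu-2}\,d\theta
\]
is convex on $(0,1)$. Since $4PQ\le1$, it follows that
\[
1-P^\nu-Q^\nu=PQ\big(\chi(P)+\chi(Q)\big)\ge4PQ(1-2^{1-\nu})\ge(4PQ)^\nu(1-2^{1-\nu})=c(PQ)^\nu.
\]

Now view $h_j$ as an edge between the points $j$ and $j+1$ of $\{1,\ldots,n\}$. For an interval $I$ of points, put
\[
\mu(I):=|I|+\frac1a\sum_{j:\ j,\,j+1\in I}(h_j-2),
\]
and call $I$ \emph{light} if $\mu(I)\le|I|^\nu$. Single points are light. Partition $\{1,\ldots,n\}$ into as few light intervals as possible, say $I_1,\ldots,I_{r+1}$ from left to right, with sizes $n_1,\ldots,n_{r+1}$. Let $j_i$ be the edge between $I_i$ and $I_{i+1}$, and put $e_i=(h_{j_i}-2)/a$.

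For an interval $J\subseteq\{1,\ldots,r+1\}$, write
\[
e(J):=\sum_{i:\ i,\,i+1\in J}e_i,\qquad\Delta(J):=\Big(\sum_{i\in J}n_i\Big)^\nu-\sum_{i\in J}n_i^\nu.
\]
Both vanish if $|J|=1$. By minimality, no union of two or more consecutive $I_i$ is light. Therefore
\begin{equation}\label{eq:poly}
e(J)\ge\Delta(J)>0\qquad\text{whenever }|J|\ge2.
\end{equation}
In particular, each $e_i$ is positive, so $C=\{j_1,\ldots,j_r\}$ is a cut set. Since $a\ge2$, we also have $a+s_i\le a\mu(I_i)\le an_i^\nu$. Hence it suffices to prove that \eqref{eq:poly} implies
\begin{equation}\label{eq:prod}
\prod_{i=1}^re_i\ge c^r\,n^{-\nu}\prod_{i=1}^{r+1}n_i^\nu.
\end{equation}
This is trivial for $r=0$. For $r\ge1$, minimize $\sum_i\ln e_i$ over the polyhedron \eqref{eq:poly} in $\R^r$. The minimum is attained, because each coordinate has a positive lower bound. By strict concavity it is attained at a vertex, where at least $r$ constraints are tight.

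Two tight intervals $J,J'$ are disjoint or nested. Otherwise, strict convexity of $t^\nu$ would give
\[
e(J\cup J')+e(J\cap J')=\Delta(J)+\Delta(J')<\Delta(J\cup J')+\Delta(J\cap J'),
\]
contrary to \eqref{eq:poly}. Thus the tight intervals, the singletons and the full interval form a rooted tree with $r+1$ leaves in which every internal node has at least two children. Such a tree has at most $r$ internal nodes. Consequently it is binary, and all its internal nodes are tight.

Each $i\le r$ separates the two children of exactly one internal node. If these children contain $P$ and $Q$ of the original points, then tightness gives $e_i=(P+Q)^\nu-P^\nu-Q^\nu$. Apply \eqref{eq:scalar} and multiply over the internal nodes. The product telescopes to \eqref{eq:prod}.
\end{proof}

\begin{lemma}[Number of large relaxation parameters]\label{lem:count}
Let $\ba,\bb\in\R_+^N$ satisfy $\mathcal R(\ba,\bb)\le1$, and put $\tau:=2eca(N+1)^\nu$. Then, for $h=\ba$ and for $h=\bb$,
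\[
\#\{k:h_k>t\}\le(\tau/t)^{1/\nu}+\ln\tau\qquad\forall t\in(0,\tau].
\]
\end{lemma}

\begin{proof}
Every convex $1$-smooth $\Phi$ is the Moreau envelope, with parameter $1$, of a proper closed convex function $f$ with the same minimizers \cite{Mor65}. Take $L(x,y)=f(x)$ on $\mathrm{dom}(f)\times\{0\}$ and $y^0=0$. Then Algorithm~\ref{alg} is gradient descent on $\Phi$ with stepsizes $\ba$, and $G=(\nabla\Phi,0)$. The choice $L=-f(y)$ does the same for $\bb$. By Lemma~\ref{lem:chain}, every cut set of $h$ therefore has cost at least $\frac12$.

For $t<4$ the claim holds because $(\tau/t)^{1/\nu}\ge N+1$. Let $t\ge4$, and suppose that exactly $M$ entries of $h$ exceed $t$. Removing them leaves $M+1$ pieces, of lengths $n_i-1\geq0$ with $\sum_in_i=N+1$. Cut at the $M$ large entries, and cut each piece as in Lemma~\ref{lem:cost}. The arithmetic-geometric mean inequality gives
\[
\frac12\le\Big(\frac2t\Big)^M\prod_{i=1}^{M+1}ca\,n_i^\nu\le\frac t2\Big(\frac{\tau}{e\,t\,(M+1)^\nu}\Big)^{M+1}.
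\]
Hence either $(M+1)^\nu\le\tau/t$ or $e^{M+1}\le t\le\tau$. Both cases give the claim.
\end{proof}

\begin{theorem}[Lower bound for nonnegative schedules]\label{thm:lower}
For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that
\[
\mathcal R(\ba,\bb)\ge c_\varepsilon\,(N+1)^{-p/2-\varepsilon}\qquad\text{for all }N\in\mathbb N_+\text{ and }\ba,\bb\in\R_+^N.
\]
\end{theorem}

\begin{proof}
Choose $\nu\in(p,2)$ with $\nu<p+2\varepsilon$. We may assume $\mathcal R(\ba,\bb)\le1$. Let $\tau$ be as in Lemma~\ref{lem:count}, and put $\Lambda=5+\ln\tau$. Since $\nu/(\nu-1)<5$, both $h=\ba$ and $h=\bb$ satisfy
\[
\sum_k\min\{h_k,\tau\}=\int_0^\tau\#\{k:h_k>t\}\,dt\le\tau\Big(\frac\nu{\nu-1}+\ln\tau\Big)\le\tau\Lambda.
\]
Let $\mathcal L=\{k:\max\{\alpha_k,\beta_k\}>\tau\}$. Then
\[
|\mathcal L|\le2(1+\ln\tau)\le2\Lambda-1,\qquad\sum_{k\notin\mathcal L}(\alpha_k+\beta_k)\le2\tau\Lambda.
\]
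Put $s_0=1/(4\tau\Lambda)$. Since $\gamma_k\le\alpha_k+\beta_k$, every $s\in[0,s_0]$ satisfies
\[
\prod_{k\notin\mathcal L}|1-\gamma_ks|\ge\prod_{k\notin\mathcal L}\big(1-(\alpha_k+\beta_k)s\big)\ge\frac12.
\]
The polynomial $P(s)=s\prod_{k\in\mathcal L}(1-\gamma_ks)$ has degree at most $2\Lambda$, and $P'(0)=1$. Markov's inequality \cite{BE95} states that
\[
\max_{[0,s_0]}|P'|\le\frac{2(\deg P)^2}{s_0}\max_{[0,s_0]}|P|.
\]
Combining these facts with \eqref{eq:det}, we obtain
\[
\mathcal R(\ba,\bb)^2\ge\frac12\max_{[0,s_0]}|P|\ge\frac{s_0}{16\Lambda^2}=\frac1{64\,\tau\Lambda^3}.
\]
The theorem follows because $\tau=2eca(N+1)^\nu$, $\Lambda=O(\ln(N+1))$ and $\nu<p+2\varepsilon$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:main}.

\section{Conclusion}\label{sec:conc}

With separate primal and dual relaxation parameters, RPPA reaches a last-iterate residual $O(N^{-p/2})$ on all convex--concave problems satisfying (A1) and (A2). The exponent is optimal among predetermined nonnegative schedules. The order falls back to $N^{-1/2}$ if the two schedules must coincide, if they must lie in $[0,2]$, or if the problem is a general monotone inclusion.

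The results have several limitations. First, the schedule needs $N$ in advance, and its constant is large. The gain over PPA is asymptotic, and we make no claim about practical iteration counts. Second, the guarantee concerns the residual, and we do not claim an accelerated duality gap. By Lemma~\ref{lem:bilinear}(iii), any nonnegative schedule with our rate must, on some bilinear problem, increase the distance to the solution by a factor $\Omega(N^{p-1})$. Third, the upper and lower bounds differ by a factor $N^{o(1)}$, and Theorem~\ref{thm:lower} does not cover negative, random or adaptive parameters. Finally, the proximal steps are exact. We leave open whether the mirrored schedule has a counterpart for inexact or explicit methods.

\end{document}
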